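\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{conjecture*}{Conjecture}
\newtheorem*{question*}{Question}

\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\ov}{ov}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cst}{c^{\mathrm{st}}}

\begin{document}
\title[Stable algorithms for random regular SAT]{The threshold for stable algorithms on random regular signed SAT formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In regular signed $k$-SAT, the variables range over $v$ ordered truth values, and each literal compares a variable with a constant. We ask up to which ratio of clauses to variables a random formula can be solved by a stable algorithm, that is, one whose output moves by $o(n)$ on average when one clause is redrawn.

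For large $k$, and with $K=k/(v-1)$, this ratio has order $2^k\log(1+K)/K$, uniformly in $v$. If $v=o(k)$, the leading constant is $1$. For the truth-value set $[0,1]$, the ratio lies between $(1-o(1))2^k$ and $8\cdot 2^k$. The lower bounds come from a quadratic-time algorithm. The upper bounds hold for stable algorithms of any running time, including local algorithms and rounded polynomials of degree $o(n)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $V=\{0,\frac1{v-1},\frac2{v-1},\dots,1\}$ for an integer $v\ge2$, or let $V=[0,1]$ and $v=\infty$. A \emph{regular signed $k$-SAT} (\emph{$k$-rSAT}) formula on the variables $\xx_1,\dots,\xx_n$ is a conjunction of $m$ clauses. A clause is a disjunction of $k$ literals, and a literal is an inequality $\xx_i\le a$ with $a\in V\setminus\{1\}$, or $\xx_i\ge a$ with $a\in V\setminus\{0\}$. The task is to find an \emph{interpretation} $x\in V^n$ which satisfies all clauses. For $v=2$ this is classical $k$-SAT.

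In a \emph{random formula with ratio $c$}, there are $m=\lfloor cn\rfloor$ clauses, and the $km$ literals are independent and uniform. The parameters $k,v,c$ are fixed and $n\to\infty$. We write a.a.s.\ and a.a.n.\ for ``with probability tending to $1$'' and ``to $0$''.

The problem comes from many-valued logic, where random formulas serve as benchmarks for solvers. Experiments for $k=3$ by Many\`a, B\'ejar and their coauthors \cite{MBE,BM,BMCFG} led to two observations:
\begin{enumerate}[(i)]
\item the difficult instances lie near the ratio at which satisfiability is lost;
\item this ratio appears to grow like $\log v$.
\end{enumerate}
Laus and Theis \cite{LT} showed that the growth in (ii) must stop. They bounded
\[
c_k^+(v):=\inf\{c\mid \text{a random formula with ratio $c$ is a.a.n.\ satisfiable}\}
\]
by a number of order $k2^k$ which does not depend on $v$. The corresponding question behind (i) is how the ratio at which solutions become hard to \emph{find} depends on $v$. The only rigorous analysis of a search algorithm for random signed formulas with $k\ge3$ that we can point to is that of Ballerstein and Theis \cite{BT}, for 3-SAT with random intervals as literals.

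For $v=2$ and large $k$, much more is known. Solutions exist up to the ratio $2^k\log2-O(k)$ \cite{AP}. Coja-Oghlan's algorithm \texttt{Fix} \cite{CO} finds one up to $(1-o(1))2^k\log k/k$, which is also where the solution space shatters \cite{ACO,WYYZ}. Bresler and Huang \cite{BH} ruled out low degree polynomials beyond about $4.911$ times this ratio, and Huang and Sellke \cite{HS} strengthened the conclusion to degree $o(n)$ and success probability $o(1)$.

\subsection*{Our contributions.}
We answer the question for large $k$ and all $v$, within the class of stable algorithms: up to a constant factor in general, and asymptotically if $v=o(k)$.

An \emph{algorithm} is a measurable map $\cA$ from formulas to $V^n$, which may use an independent random seed. Let $d(x,y):=\frac1n\sum_i|x_i-y_i|$, and let $F'$ arise from the random formula $F$ by redrawing one clause, chosen uniformly. We call $\cA$ \emph{stable} if
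\[
\Exp d\bigl(\cA(F),\cA(F')\bigr)\to0\qquad(n\to\infty),
\]
where both runs use the same seed. This is a form of sublinear average sensitivity, cf.~\cite{VY}. Local algorithms and rounded polynomials of degree $o(n)$ are stable; see Section~\ref{sec:basics}.

The governing parameter turns out to be
\[
K:=\frac{k}{v-1}.
\]
For $v=\infty$ we let $K=0$, and read $(1-e^{-K})/K$ and $\log(1+K)/K$ as $1$.

\begin{theorem}\label{thm:alg}
For every $\eps\in(0,1)$ there are $k_0$ and $K_0$ such that, for all $2\le v\le\infty$, a stable algorithm with running time $O(n^2)$ a.a.s.\ solves the random formula with ratio $c$, provided that
\begin{enumerate}[(a)]
\item $k\ge k_0$ and $c\le(1-\eps)\,2^k(1-e^{-K})/K$, or
\item $K\ge K_0$ and $c\le(1-\eps)\,2^k(\log K)/K$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hard}
There is a $k_0$, and for every $\eps\in(0,1)$ a $K_0$, such that, for all $2\le v\le\infty$, every stable algorithm a.a.n.\ solves the random formula with ratio $c$, provided that
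\begin{enumerate}[(a)]
\item $k\ge k_0$ and $c\ge8\cdot2^k$, or
\item $K\ge K_0$ and $c\ge(1+\eps)\,2^k(\log K)/K$.
\end{enumerate}
\end{theorem}

Let $\cst_k(v)$ be the supremum of the ratios at which some stable algorithm a.a.s.\ succeeds. Using parts~(b) for large $K$ and parts~(a) for bounded $K$, we obtain the following.

\begin{corollary*}
For all sufficiently large $k$ and all $2\le v\le\infty$, with absolute implied constants,
\[
\cst_k(v)=\Theta\Bigl(2^k\,\frac{\log(1+K)}{K}\Bigr).
\]
As $k\to\infty$, we have $\cst_k(v)\sim 2^k\,\frac{v-1}{k}\log\frac{k}{v-1}$ if $v=o(k)$, and $1-o(1)\le 2^{-k}\cst_k(v)\le8$ if $v/k\to\infty$ or $v=\infty$. \qed
\end{corollary*}

Thus the threshold for stable algorithms grows almost \emph{linearly} in the number of truth values, and saturates when $v$ is of order $k$. For $V=[0,1]$, our algorithm works beyond the ratio $2^k\log2$ at which classical formulas have no solutions at all. It gains a factor $k/\log k$ over running \texttt{Fix} on the values $0$ and~$1$. At the other end, for $v=2$, Theorem~\ref{thm:alg}(b) recovers the ratio of \texttt{Fix}, and Theorem~\ref{thm:hard}(b) has the constant~$1$ conjectured in \cite{BH}.

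The proof of Theorem~\ref{thm:hard}(a) also describes the solution space.

\begin{theorem}\label{thm:clusters}
Let $V=[0,1]$, let $k$ be sufficiently large, and let $c\ge8\cdot2^k$. A.a.s., every connected subset of $[0,1]^n$ which consists of satisfying interpretations has $d$-diameter at most $600\log^2(4k)/k$.
\end{theorem}

The next, auxiliary, fact shows that these obstructions are not caused by a lack of solutions.

\begin{proposition}\label{prop:sat}
For every $A>0$ there are $q$ and $k_0$ such that, for $v\ge q$ and $k\ge k_0$, the random formula with ratio $A2^k$ is satisfiable with probability bounded away from $0$. Moreover, $c_k^+(v)/\cst_k(v)\to\infty$ as $k\to\infty$, uniformly in $v$.
\end{proposition}

Our algorithm starts from $x=0$ and only ever increases variables. From \texttt{Fix} it borrows the search for a variable which can be changed safely. Like the algorithm of Chv\'atal and Reed \cite{CR}, it gives priority to clauses which are running out of literals.

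Theorem~\ref{thm:hard} uses the overlap gap method of Gamarnik and Sudan \cite{GS}, applied to a sequence of correlated formulas as in \cite{CGPR,Wein,BH,HS}. A stable algorithm produces a path of solutions, and we select points of this path which, by a first moment bound, cannot all be solutions. The difficulty for large $v$ is that describing one interpretation to the relevant precision has entropy about $n\log k$, whereas it is a solution with probability $e^{-\Theta(n)}$. We therefore select a Cantor-like subset of the path. Its points violate almost disjoint sets of clauses, yet cost only $O(n)$ each on average. Tree-shaped obstructions were used for spin glasses in \cite{HSbranch}. Ours is extracted from a single path, and needs no concentration of the algorithm's overlaps.

\subsection*{Organization of the paper.}
Section~\ref{sec:basics} collects facts about the model and about stability. Theorem~\ref{thm:alg} is proved in Section~\ref{sec:alg}. Sections~\ref{sec:harda} and~\ref{sec:hardb} treat Theorems~\ref{thm:hard} and~\ref{thm:clusters}, and Section~\ref{sec:sat} treats Proposition~\ref{prop:sat}. We end with some open problems.

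\section{Basics about random $k$-rSAT and stable algorithms}\label{sec:basics}

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, and may depend on $k,v,c$ and $\eps$. Let $N:=v-1$.

For finite $v$, a \emph{cut} is a pair $(i,g)$ with $1\le i\le n$ and $1\le g\le N$. It carries the \emph{positive} literal $\xx_i\ge g/N$ and its negation, the \emph{negative} literal $\xx_i\le(g-1)/N$. For $v=\infty$, a cut is a pair $(i,a)$ with $0<a<1$, and it carries $\xx_i\ge a$ and $\xx_i\le a$. In either case, a random literal consists of a uniform cut and a fair sign. Two fixed interpretations $x,y$ disagree on a random cut with probability $d(x,y)$.

Hence a fixed $x$ violates a random clause with probability $2^{-k}$. Conditioned on this event, the $k$ cuts of the clause are independent and uniform, and $y$ violates the clause too if and only if it agrees with $x$ on all of them.

\subsection*{Examples of stable algorithms}
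Suppose that $\cA(F)_i$ depends only on the seed and on a neighbourhood of bounded radius of $\xx_i$ in the variable--clause incidence graph. Then redrawing a clause affects $O(1)$ coordinates in expectation, so $\cA$ is stable.

Next, let $f(F)\in\mathbb R^n$ be a sum of functions each of which depends on at most $\Delta=o(n)$ clauses, normalized so that $\Exp\|f\|_2^2=O(n)$. The Efron--Stein decomposition gives
\[
\Exp\|f(F)-f(F')\|_2^2\le(2\Delta/m)\Exp\|f\|_2^2=o(n).
\]
So truncating $f$ to $[0,1]^n$ is stable. For finite $v$, this remains true after rounding $f_i$ to $\lfloor Nf_i+u_i\rfloor/N$, with $u_i$ uniform in $[0,1)$.

\subsection*{Paths of solutions}
Let $F_0$ be a random formula, and obtain $F_{t+1}$ from $F_t$ by redrawing each clause independently with probability $\rho$. The next lemma is the positive correlation argument of Huang and Sellke \cite{HS}.

\begin{lemma}\label{lem:path}
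Suppose that a stable algorithm succeeds with probability bounded away from $0$ along a sequence of values of $n$. Then there are $\rho=o(1)$, $\xi=o(1)$ and $T=o(n)$ with $\rho T\to\infty$ such that, along this sequence, the following has probability $e^{-o(n)}$: there are solutions $x^t$ of $F_t$, $t=0,\dots,T$, with $d(x^t,x^{t+1})\le\xi$ for all $t<T$.
\end{lemma}
\begin{proof}
By Markov's inequality, we can fix the seed so that the success probability is still at least a constant $p>0$, and $\sigma:=\Exp d(\cA(F),\cA(F'))$ still tends to $0$. Choose $\omega\to\infty$ with $\omega\le\sqrt n$ and $\omega\sigma\to0$. Let $\rho:=\omega/m$ and $\xi:=\sqrt{\omega\sigma}$, and let $T\sim n/\sqrt\omega$ be even.

Redrawing the clauses one at a time gives $\Exp d(\cA(F_0),\cA(F_1))\le\omega\sigma$. The transition operator of $(F_t)$ is self-adjoint and positive semidefinite, so $\cA$ solves both $F_0$ and $F_1$ with probability at least $p^2$. Restrict the transition kernel to those pairs of formulas which are both solved, with outputs at distance at most $\xi$. This gives a self-adjoint operator $H$ with $\langle1,H1\rangle\ge p^2-o(1)$. By the spectral theorem and Jensen's inequality, $\langle1,H^T1\rangle\ge\langle1,H1\rangle^T=e^{-o(n)}$.
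\end{proof}

A \emph{point} is a pair $p=(x,t)$ with $x\in V^n$ and $t\in\{0,\dots,T\}$. A \emph{path} is any sequence of points $(x^t,t)$, $t=0,\dots,T$, with $d(x^t,x^{t+1})\le\xi$. We use the metric
\[
D\bigl((x,t),(y,t')\bigr):=k\,d(x,y)+\rho|t-t'|.
\]
A path makes steps of length $o(1)$. Since $\rho T\to\infty$, it eventually leaves, for good, every ball of radius $O(1)$ around its first point, even if the interpretations $x^t$ do not move.

\subsection*{The first moment}
Split $\{0,\dots,T\}$ into intervals by breaking it between consecutive times independently with probability $\rho$. These intervals are distributed like the lifetimes of the successive clauses in one position of the formula. Let $\mu$ be the measure on pairs $(I,C)$ which gives the interval $I$ its probability of occurring in the split, and weights the clause $C$ by $2^k$ times the uniform distribution. For $p=(x,t)$ let
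\[
U(p):=\{(I,C)\mid t\in I,\ x\text{ violates }C\}.
\]
For $p'=(y,t')$ we have
\begin{equation}\label{eq:pair}
\mu(U(p))=1,\qquad \mu\bigl(U(p)\cap U(p')\bigr)=(1-\rho)^{|t-t'|}\bigl(1-d(x,y)\bigr)^k .
\end{equation}
The last expression lies between $1-D(p,p')$ and $e^{-D(p,p')}$. For a nonempty $X\subseteq V^n$, let $U(X,t):=\bigcap_{x\in X}U((x,t))$.

\begin{lemma}\label{lem:first}
Fix times $t_1,\dots,t_L$ and nonempty boxes $X_1,\dots,X_L\subseteq V^n$, possibly singletons. The probability that, for every $j$, the box $X_j$ contains a solution of $F_{t_j}$ is at most
\[
\exp\Bigl(-(1-L2^{-k})\,2^{-k}m\;\mu\bigl(\textstyle\bigcup_jU(X_j,t_j)\bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Consider one position of the formula, and condition on its lifetimes. For a lifetime $I$, let $a_I$ be the probability that a random clause is violated by all of $X_j$ for some $j$ with $t_j\in I$. Then $a:=\sum_Ia_I\le L2^{-k}$, and $\Exp a=2^{-k}\mu(\bigcup_jU(X_j,t_j))$. No such clause is drawn with probability $\prod_I(1-a_I)\le e^{-a}\le1-(1-L2^{-k})a$. Take expectations, and use the independence of the $m$ positions.
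\end{proof}

\subsection*{Ancillary}
We will need two bounds on numbers of lattice points.

\begin{lemma}\label{lem:ball}
The number of $z\in\mathbb Z^n$ with $\|z\|_1\le an$ is at most $(2e(a+1))^n$. For $K\ge3$, it is also at most $\exp(an\log K+3n/K)$.
\end{lemma}
\begin{proof}
It is at most $2^n\binom{\lfloor an\rfloor+n}{n}$, and at most $K^{an}\sum_zK^{-\|z\|_1}=K^{an}\bigl(\frac{K+1}{K-1}\bigr)^n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

If $v=\infty$, strengthen every literal by rounding its constant to a multiple of $k^{-2}$. The result is a random formula with $N=k^2$, for which $(1-e^{-K})/K\ge1-1/k$. So we may assume that $N$ is finite, and we rescale the truth values to $0,1,\dots,N$. In the two cases of the theorem, let
\begin{align*}
\text{(a)}\quad&\lambda:=(1-\eps)(1-e^{-K}),& r&:=0;\\
\text{(b)}\quad&\lambda:=(1-\eps)\log K,& r&:=\lceil K^{1-\eps/2}\rceil .
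\end{align*}
Let $\alpha:=\lambda/K\le1$, $\delta:=\eps/4$ and $\theta:=2^{-10}\eps$. As $\eps$ is arbitrary, it suffices to treat $c<2^k\alpha$. We assume that $k$, and in case~(b) also $K$, is large in terms of $\eps$; note that $k\ge K$. In particular, $r+1\le k$.

Let $\cC$ be the set of all $(2nN)^k$ possible clauses. The algorithm first appends random clauses, so that their total number is Poisson with mean $2^k\alpha n$. It then gives every clause an independent uniform \emph{label} in $[0,1]$. Up to $o(1)$ in total variation, the resulting formula $G$ has the following law: the labels of the copies of each $C\in\cC$ form a Poisson process of rate
\[
\pi:=\alpha n/(nN)^k,
\]
independently for different $C$. Note that $\pi k(nN)^{k-1}=\lambda$.

\subsection*{The algorithm}
The \emph{state} consists of an interpretation $x$, initially $0$, and a set of \emph{frozen} variables, initially empty. Values only increase, and frozen variables never change again.

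A cut $(i,g)$, and each of its two literals, is \emph{open} if $\xx_i$ is not frozen and $g>x_i$. Its \emph{height} is then $g-x_i$. All other cuts and literals are \emph{closed}, and the truth value of a closed literal is final. A clause $C\in\cC$ is
\begin{itemize}
\item \emph{positive}, if all its literals are positive;
\item \emph{secured}, if it has a closed true literal;
\item \emph{crowded}, if at least $k/2$ of its literals are closed;
\item \emph{urgent}, if it is not secured, and it is either crowded, or violated and not positive.
\end{itemize}
To \emph{repair} a clause $C$ means the following.
\begin{enumerate}[(r1)]
\item Let $\ell$ be the first open literal of least height in $C$. If there is none, give up and output $x$.
\item If $C$ is not crowded, and at least $r$ variables other than that of $\ell$ have an open literal of height $1$ in $C$, then \emph{test} the first $r$ of them in turn. The test of $\xx_i$ succeeds if increasing $x_i$ by $1$ violates no currently satisfied clause of $G$. In that case, make the increase and end the repair. Otherwise, freeze $\xx_i$.
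\item \emph{Force} $\ell$. If $\ell$ is positive, increase its variable by its height. If $\ell$ is negative, freeze its variable.
\end{enumerate}
The algorithm goes through the positive clauses of $G$ in the order of their labels. Whenever it meets one which is not secured, it performs a \emph{phase} with this clause as \emph{root}. It repairs the root, and then, as long as $G$ has urgent clauses, it repairs the first of them in a fixed order of $\cC$.

A clause which is repaired and not crowded is violated, so its open literals are positive. Hence every repair secures its clause. There are thus $O(n)$ repairs, each taking time $O(n)$. If the algorithm does not give up, then in the end all positive clauses of $G$ are secured and no clause of $G$ is urgent. So $x$ satisfies $G$.

\subsection*{One phase}
We expose $G$ as follows. To find the next urgent clause, or to carry out a test, we go through the relevant unexposed elements of $\cC$ in order. We ask for each whether it is present in $G$, and stop at the first one that is. These queries do not reveal labels. A positive clause is also exposed when its first label is reached.

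Consider a test of $\xx_i$. The clauses which could make it fail contain the negative literal of the cut $(i,x_i+1)$, and all their literals are false after the increase. So there are at most $\lambda/\pi$ of them. None of them is secured or is the clause under repair. If the test fails, freezing $\xx_i$ secures all of them.

It follows that, between phases,
\begin{enumerate}[(c1)]
\item every exposed clause is absent or secured, and every urgent element of $\cC$ is exposed;
\item given the past, the unexposed clauses are present independently, each with probability at most $1-e^{-\pi}$.
\end{enumerate}
It also follows that each test succeeds with conditional probability at least $e^{-\lambda}$. We call the situation \emph{clean} if (c1) and (c2) hold and
\begin{enumerate}[(c1)]\setcounter{enumi}{2}
\item at most $\theta nN$ cuts are closed.
\end{enumerate}

During a phase, let $S$ be the set of variables increased or frozen so far in this phase. Call a clause \emph{multiple} if at least two of its literals have their variable in $S$. For an urgent clause or a root $C$, let $h(C)$ be the least height of an open literal, and define, in the current state,
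\[
b(C):=\begin{cases}
k&\text{if $C$ is crowded or multiple,}\\
\lambda h(C)(1-e^{-\lambda})^r&\text{otherwise, if the condition in (r2) holds,}\\
\lambda h(C)&\text{otherwise.}
\end{cases}
\]
The \emph{weight} of $C$ is $w(C):=b(C)+\delta$. As $\lambda N=k\alpha\le k$, we have $\delta\le w(C)\le k+1$. If $Y$ denotes the increase made in step~(r3) of the repair of $C$, and $Y=0$ if there is none, then
\begin{equation}\label{eq:Y}
\lambda\Exp Y\le b(C).
\end{equation}

\begin{lemma}\label{lem:avg}
Assume (c3) and $S=\emptyset$. Let $C$ consist of $k$ or $k-1$ independent literals, each uniform among the $nN$ false ones. In the second case, add one literal which counts as closed and false. Then $\Exp w(C)\le1-\delta$.
\end{lemma}
\begin{proof}
The cuts of the random literals are uniform. So $C$ is crowded with probability at most
\begin{equation}\label{eq:crowded}
2^k\theta^{k/2-1}\le8^{-k}.
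\end{equation}
Put $h:=0$ in that case, and $h:=h(C)$ otherwise. Let $o_i$ be the number of open cuts of $\xx_i$. For $0\le j\le N$, the number of open cuts of height at most $j$ is
\[
\sum_i\min(j,o_i)\ge\frac jN\sum_io_i\ge(1-\theta)jn.
\]
With $K':=(1-2\theta)K\le(1-\theta)(k-1)/N$, we obtain $\Prb[h>j]\le e^{-K'j}$ for all integers $j\ge0$.

In case~(a), concavity of $1-e^{-z}$ gives
\[
\Exp w(C)\le\frac{\lambda}{1-e^{-K'}}+k8^{-k}+\delta\le\frac{1-\eps}{1-2\theta}+k8^{-k}+\delta\le1-\delta .
\]
In case~(b), the number of literals of height $1$ is binomial with mean at least $K'\ge2(r+1)$. Repeated variables have probability $O(1/n)$. By Chernoff's bound, the condition in (r2) thus holds except with probability $e^{-K'/8}+8^{-k}+o(1)$. If it holds, then $h=1$. Since $\Exp h^2\le2$, the Cauchy--Schwarz inequality gives
\[
\Exp b(C)\le\lambda\exp(-K^{\eps/2})+\lambda\sqrt{2\bigl(e^{-K'/8}+8^{-k}+o(1)\bigr)}+k8^{-k}\le\tfrac12 .\qedhere
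\]
\end{proof}

For the analysis, we \emph{abort} a phase once it has made $n^{1/4}$ repairs, or when it selects an urgent clause with at least three literals on variables of $S$.

\begin{lemma}\label{lem:phase}
Let a phase start in a clean situation, from a previously unexposed root $R$. Let $Z$ be the number of its repairs until it ends or is aborted, and let $W$ be the total weight of the repaired clauses. Then the algorithm does not give up during this time, and
\[
\Exp W\le w(R)/\delta,\qquad \Exp e^{\tau Z}=O(1),\qquad \Prb[\text{abort}]=O(n^{-5/4}).
\]
Here $\tau>0$ and the implied constants do not depend on $n$, on $R$, or on the situation.
\end{lemma}
\begin{proof}
Let $Q$ be the set of unexposed urgent elements of $\cC$, and let $\Psi:=\pi\sum_{C\in Q}w(C)$. By (c1), a clause in $Q$ was not urgent at the start of the phase. So it then had more than $k/2$ open literals, and at least one of them has been closed since. If at most two of its literals are on $S$, it still has an open literal. Likewise, $R$ is not crowded. Hence the algorithm does not give up.

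We claim that a repair increases $\Psi$ by at most
\[
\Delta:=(1-\delta)\lambda Y+\delta/2 .
\]
Since $|S|\le kZ$, the multiple clauses contribute $O(|S|^2/n)=o(1)$ to $\Psi$ in total. Any other clause which is in $Q$ after the repair has exactly one literal on $S$, its \emph{pivot}. The pivot was closed during this phase, and the other $k-1$ literals are as they were at the start. If the pivot was closed in an earlier repair, the clause was in $Q$ already, with the same weight. Suppose that it was closed in the present repair.

By \eqref{eq:crowded}, the crowded clauses of this kind contribute at most $(r+1)\cdot\alpha k2^k8^{-k}\cdot(k+1)\le\delta/4$. The remaining ones are violated and not positive. They were not violated at the start of the phase, as they were not urgent then. So the pivot is a negative literal which has just become false. Had this happened in a successful test, the clause would be exposed. Hence the pivot is on one of the $Y$ cuts crossed in (r3). For each such cut, sum over the $k$ positions of the pivot and over all $(k-1)$-tuples of literals which were false at the start. By Lemma~\ref{lem:avg}, this gives at most $\pi k(nN)^{k-1}(1-\delta)=(1-\delta)\lambda$. The claim follows.

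By \eqref{eq:Y}, the repair of $C$ has $\Exp\Delta\le(1-\delta)w(C)$, and always $0\le\Delta\le k+1$. In the search for an urgent clause, a query of $C\in Q$ lowers $\Psi$ by $\pi w(C)$, and leads to a repair with probability at most $\pi$. Therefore, with $W$ denoting the weight repaired so far, $\Psi+\delta W$ is a supermartingale along these queries. After the repair of the root, its expectation is at most $w(R)$. This proves the first bound.

For the second, consider $X:=\Psi+\delta W/2$. A repair increases it by at most $\Delta':=\Delta+\delta w(C)/2$, where $0\le\Delta'\le2k+2$ and $\Exp\Delta'\le(1-\delta/2)w(C)$. For a small constant $t>0$, we thus have $\Exp(e^{t\Delta'}-1)\le tw(C)$. A query then multiplies $e^{tX}$, in expectation, by at most $e^{-t\pi w(C)}(1+t\pi w(C))\le1$. Since $X\le2k+2$ after the root, and $X\ge\delta^2Z/2$, the second bound follows.

In particular, $Z\ge n^{1/4}$ has probability $o(n^{-2})$. Before that, only $O(n^{3/4}n^{k-3})$ clauses with three literals on $S$ can be queried, and each is present with probability $O(n^{1-k})$. This proves the third bound.
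\end{proof}

\subsection*{All phases}
Regard the labels as times. Every unexposed positive clause is reached at rate $\pi$. Give every exposed positive element of $\cC$ a dummy clock of rate $\pi$. Then \emph{rounds} occur at the total rate $\alpha n$, each with a uniformly random positive clause. A round is a phase if its clause was unexposed and is not secured, and otherwise nothing happens. A.a.s.\ there are at most $2\alpha n$ rounds. Stop the process if a phase is aborted, or if (c3) fails between phases.

By Lemma~\ref{lem:phase}, a.a.s.\ no phase is aborted. A positive clause which is not secured is violated, and there are exactly as many violated elements of $\cC$ as positive ones. So Lemmas~\ref{lem:avg} and~\ref{lem:phase} bound the conditional expectation of the weight repaired in a round by $1/\delta$. This weight is always $O(n^{1/4})$. By Azuma's inequality, the total weight repaired is a.a.s.\ at most $3\alpha n/\delta$.

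Suppose that the repair of $C$ closes $\gamma N$ cuts. In case~(a), either $\gamma=h(C)/N$ and $b(C)=\lambda h(C)$, or $\gamma\le1$ and $b(C)=k$. Both give $\alpha\gamma\le w(C)/k$. In case~(b),
\[
\alpha\gamma\le\alpha(r+1)\le 3K^{-\eps/2}(\log K)\,w(C)/\delta .
\]
So in both cases $\alpha\gamma\le\theta\delta w(C)/3$, and a.a.s.\ at most $\theta nN$ cuts are ever closed. The process is therefore a.a.s.\ not stopped, and the algorithm finds a solution.

We record one more consequence. For any fixed set of $u$ rounds, the total number $Z'$ of their repairs satisfies $\Exp e^{\tau Z'}\le e^{O(u)}$. There are at most $(2en/u)^u$ such sets among the first $2n$ rounds. By a union bound, there is a constant $B$ such that a.a.s.,
\begin{equation}\label{eq:largest}
\text{for all $1\le u\le 2n$, any $u$ phases together make at most $Bu\log(2en/u)$ repairs.}
\end{equation}

\subsection*{Stability}
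Let $G^*$ be $G$ with one additional random labelled clause $C^*$. Shifting a Poisson variable of mean $\Theta(n)$ by one changes its law by $o(1)$ in total variation. So the a.a.s.\ statements above hold for $G^*$ too. For the same reason, and by the triangle inequality, the following lemma implies stability and completes the proof of Theorem~\ref{thm:alg}.

\begin{lemma}
The outputs on $G$ and on $G^*$ a.a.s.\ differ in $o(n)$ variables.
\end{lemma}
\begin{proof}
We may assume that $C^*$ is absent from $G$. We perform both runs side by side, with one common set of exposed clauses. We keep a set $\cT$ of \emph{tainted} clauses, initially $\{C^*\}$, and let $\Gamma$ be the set of their variables. Between phases, the following will hold:
\begin{itemize}
\item the two states agree outside $\Gamma$;
\item every exposed clause is absent, tainted, or secured in both runs;
\item every urgent element of $\cC$ which avoids $\Gamma$ is exposed.
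\end{itemize}
We stop if either run is stopped in the above sense, which a.a.n.\ happens.

Suppose that a positive clause $R$ is reached which is not secured in both runs. If $R$ meets $\Gamma$, call this step \emph{divergent}. Otherwise, perform a \emph{trial} phase from $R$ and the state of the first run, in which all clauses meeting $\Gamma$ are treated as exposed and absent. Lemma~\ref{lem:phase} applies to the trials. So a.a.s.\ no trial is aborted, and \eqref{eq:largest} holds for the trials as well. The set $S$ of the trial is disjoint from $\Gamma$.

Now query the unexposed clauses which meet both $S$ and $\Gamma$, until one is found to be present. If there is none, then every clause of $G^*$ which meets both sets is secured in both runs. A clause which avoids $S$ cannot become urgent or make a test fail. So both runs carry out exactly the trial phase, and the three properties are preserved. If such a clause is found, the step is divergent too.

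In a divergent step, we discard the changes made by the trial, and perform the true phases of both runs. We taint $R$, all clauses found present in this step, and all clauses repaired in it. This again preserves the three properties. Each repair accounts for at most $r+1$ tainted clauses. So by \eqref{eq:largest}, applied to the two runs and to the trials, a.a.s.
\begin{equation}\label{eq:taint}
|\cT|=O\bigl(u\log(2en/u)\bigr)\quad\text{before the $u$th divergent step, for all $u\le n$.}
\end{equation}
We also stop if this bound fails or a trial is aborted.

Fix $\zeta\in(0,1/2)$, and consider the rate of divergent steps before time $1-\zeta$. A tainted positive clause which has not yet been reached is reached at rate at most $2/\zeta$. Unexposed positive clauses meeting $\Gamma$ are reached at total rate $O(|\Gamma|)$. Trials occur at rate $O(n)$, and each becomes divergent with probability $O(|\Gamma|\Exp|S|/n)=O(|\Gamma|/n)$. The total rate is thus $O(|\cT|/\zeta)$.

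By \eqref{eq:taint}, the number of divergent steps up to time $1-\zeta$ is dominated by a pure birth process whose $u$th birth has rate $B'u\log(2en/u)$, where $B'$ depends on $\zeta$ but not on $n$. The time this process needs for $\zeta n$ births has mean of order $\log\log n$ and bounded variance. So a.a.s.\ there are at most $\zeta n$ divergent steps before time $1-\zeta$. After that time, there are a.a.s.\ at most $2\zeta n$ phases. By \eqref{eq:largest}, the outputs differ in $O(\zeta\log(1/\zeta)\,n)$ variables, with a constant independent of $\zeta$. Let $\zeta\to0$.
\end{proof}

\section{Proof of Theorems~\ref{thm:hard}(a) and~\ref{thm:clusters}}\label{sec:harda}

Suppose that Theorem~\ref{thm:hard} fails, and take $\rho,\xi,T$ from Lemma~\ref{lem:path}. To get a contradiction, it suffices to show that a path of solutions exists only with probability $e^{-\Omega(n)}$. We will select a bounded number of points from every path by a deterministic rule, count the possible outcomes, and apply Lemma~\ref{lem:first} to each of them. The times of the points can be chosen in $n^{O(1)}$ ways, so we only count interpretations. We say that a choice \emph{costs} at most $H$ if it has at most $e^{Hn+o(n)}$ outcomes, given the earlier choices.

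Let $J$ be the integer with $10\log(4k)\le2^J<20\log(4k)$. For a constant $u\ge1$, the \emph{unit}, let $s_j:=3u\,4^{j-1}$. For a point $p$ of a path, define $\Pi_0(p):=\{p\}$ and
\[
\Pi_j(p):=\Pi_{j-1}(p)\cup\Pi_{j-1}(p'),
\]
where $p'$ is the first point after $p$ with $D(p,p')\ge s_j$. We call $p\to p'$ a \emph{jump of level $j$}. A point of $\Pi_{j-1}(p)$ and a point of $\Pi_{j-1}(p')$ form a \emph{pair of level $j$}. The \emph{skeleton} of the path is $\Pi_J$ of its first point. It exists for large $n$ because $\rho T\to\infty$.

\begin{lemma}\label{lem:skeleton}
The skeleton has $2^J$ points. For $1\le j\le J$, it has $2^{J-j}$ jumps of level $j$, each of length $s_j+o(1)$, and $2^{J+j-2}$ pairs of level $j$, each at distance at least $u(4^{j-1}+2)-o(1)$.
\end{lemma}
\begin{proof}
The lengths of the jumps are as stated because the path makes steps of length $o(1)$. Hence $\Pi_{j-1}(p)$ lies within distance $s_1+\dots+s_{j-1}+o(1)=u(4^{j-1}-1)+o(1)$ of $p$. Subtracting this twice from $s_j$ gives the bound for pairs. In particular, all points are distinct, and the counts follow.
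\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Take $u=1$. Divide $[0,1]$ into $4k$ intervals of equal length. This divides $V^n$ into \emph{cells}, indexed by vectors in $\{1,\dots,4k\}^n$. Replace each point $(x,t)$ of the skeleton by $(X,t)$, where $X$ is the cell of $x$.

The first cell costs at most $\log(4k)\le2^J/10$. A jump of level $j$ changes the index by a vector of $\ell_1$-norm at most $(4s_j+1+o(1))n$. By Lemma~\ref{lem:ball}, it costs at most $\log(2e(4s_j+2))\le\log(28e\cdot4^{j-1})$. The total cost is therefore at most
\[
2^J\Bigl(\frac1{10}+\sum_{j\ge1}2^{-j}\log(28e\cdot4^{j-1})\Bigr)=2^J\Bigl(\frac1{10}+\log(112e)\Bigr)<5.82\cdot2^J .
\]

A random cut passes through a given cell with probability at most $1/(4k)$. So, for large $k$, we have $\mu(U(X,t))\ge(1-\frac1{4k})^k\ge0.775$. Moreover, $U(X,t)\subseteq U((x,t))$. By \eqref{eq:pair}, Lemma~\ref{lem:skeleton} and Bonferroni's inequality, the union of these $2^J$ sets has measure at least
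\[
2^J\Bigl(0.775-\sum_{j\ge1}2^{j-2}e^{-4^{j-1}-2}-o(1)\Bigr)\ge0.745\cdot2^J .
\]
Now $c\ge8\cdot2^k$ and $8\cdot0.745=5.96$, while $2^{J-k}$ is small for large $k$. By Lemma~\ref{lem:first}, the cells of a given outcome all contain solutions with probability at most $\exp(-5.9\cdot2^Jn)$. The union bound gives $e^{-\Omega(n)}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clusters}]
Take $T=0$ and $u=1$, so that there is only one formula and $D=kd$. Consider a connected set of $D$-diameter greater than $2s_J$. For each of its points $p$ and each $j\le J$, the intermediate value theorem provides a point $p'$ in the set with $D(p,p')=s_j$. So the set contains a skeleton with the properties in Lemma~\ref{lem:skeleton}. By the preceding computation, a.a.s.\ no such skeleton consists of solutions. Finally, $2s_J=\frac32\,4^J\le600\log^2(4k)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}(b)}\label{sec:hardb}

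Now $N\le k$. We rescale the truth values to $0,1,\dots,N$, so that $k\,d(x,y)=K\|x-y\|_1/n$. The skeleton alone is too expensive in this range. We will use it with a large unit, and attach many cheap points to each of its points.

For a set $P$ of points, let $U(P):=\bigcup_{p\in P}U(p)$, and define the \emph{overlap} $\ov(p,P):=\mu(U(p)\cap U(P))$. By \eqref{eq:pair} and the definition of $\mu$, it has the following properties.
\begin{enumerate}[(o1)]
\item $\ov(p,P)\le\sum_{p'\in P}e^{-D(p,p')}$.
\item $|\ov(p,P)-\ov(p',P)|\le D(p,p')$.
\item $\ov((x,t),P)$ is at most the probability that, for $k$ independent uniform cuts, some interpretation occurring in $P$ agrees with $x$ on all of them.
\end{enumerate}

The next lemma says that a point with noticeable overlap is cheap. The comparison of overlap with conditional entropy is due to Bresler and Huang \cite{BH} for $v=2$. We apply it only to the cuts next to one known interpretation, which is what yields $\log K$ in place of $\log k$.

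\begin{lemma}\label{lem:cheap}
Let $0<\delta<1$, $K\ge2/\delta$ and $|P|\le K^3$. The choice of a point $p$ with $\ov(p,P)\ge\delta$ costs at most $A(\log K)/K$, where $A:=8+8\log(2e/\delta)$.
\end{lemma}
\begin{proof}
Let $p=(x,t)$ and $\Lambda:=4\log K$, so that $|P|e^{-\Lambda}\le\delta/2$. By (o1), some interpretation $y$ in $P$ has $\|x-y\|_1\le n\Lambda/K$. Fix $y$, and let $\Omega$ be the set of the at most $2n$ cuts of the form $(i,y_i)$ or $(i,y_i+1)$. For a cut $\gamma$, let $x(\gamma)\in\{0,1\}$ be the truth value of its positive literal under $x$.

The bits $x(\gamma)$, $\gamma\in\Omega$, determine the signs of all $x_i-y_i$. The nonzero $|x_i-y_i|$ form a sequence of positive integers with sum at most $n\Lambda/K$. There are at most $2^{n\Lambda/K}$ such sequences, so they cost at most $\Lambda/K$. It remains to count the bits.

Put two cuts of $\Omega$ in the same \emph{class} if every interpretation in $P$ gives them the same bit. There are at most $2^{|P|}$ classes. For $\gamma\in\Omega$, let $e^{-\iota(\gamma)}$ be the fraction of cuts $\gamma'$ in its class with $x(\gamma')=x(\gamma)$. Let $\iota:=0$ outside $\Omega$. The numbers of ones in the classes can be chosen in $n^{O(1)}$ ways. They determine $\sum_\gamma\iota(\gamma)$, and by the entropy bound for binomial coefficients they leave at most $\exp(\sum_\gamma\iota(\gamma))$ choices for the bits.

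Draw independent uniform cuts $\gamma_1,\dots,\gamma_k$. Condition on which of them lie in $\Omega$, and on their classes. The bits $x(\gamma_j)$ with $\gamma_j\in\Omega$ are then independent, and the pattern which occurs has probability $\exp(-\sum_j\iota(\gamma_j))$. The interpretations in $P$ define at most $|P|$ fixed patterns. So the probability that one of them occurs and $\sum_j\iota(\gamma_j)>\Lambda$ is at most $\delta/2$. By (o3), we conclude that $\Prb[\sum_j\iota(\gamma_j)\le\Lambda]\ge\delta/2$. Hence
\[
\frac{\delta}{2e}\le\Bigl(\Exp e^{-\iota(\gamma_1)/\Lambda}\Bigr)^k\le\exp\Bigl(-\frac Kn\sum_\gamma\bigl(1-e^{-\iota(\gamma)/\Lambda}\bigr)\Bigr).
\]
Since $1-e^{-z}\ge z/2$ on $[0,1]$, the values $\iota(\gamma)\le\Lambda$ sum to at most $2\log(2e/\delta)\,n\Lambda/K$. In each class, at most one of the two bits has $\iota>\Lambda$, and $ze^{-z}$ decreases for $z\ge1$. So the values $\iota(\gamma)>\Lambda$ sum to at most $2n\Lambda e^{-\Lambda}\le n\Lambda/K$. The total cost is at most $(2+2\log(2e/\delta))\Lambda/K$.
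\end{proof}

Let $s:=\eps/10$ and $\delta:=s^2$, take $A$ from Lemma~\ref{lem:cheap}, and let $b:=\lceil(A+2)/s^2\rceil$. These numbers depend only on $\eps$, and we assume that $K$ is large compared to all of them. Let $M:=\lceil K^2\rceil$.

We grow a \emph{group} $P$ from a point $p$ of the path. Start with $P=\{p\}$, and add $M$ \emph{blocks} $\{p_0,\dots,p_b\}$, one after the other. With $P$ denoting the set before the block is added, the block is chosen as follows.
\begin{enumerate}[(b1)]
\item $p_0$ is the \emph{last} point of the path with $\ov(p_0,P)\ge\delta$.
\item For $j=1,\dots,b$, the point $p_j$ is the \emph{first} one after $p_{j-1}$ with
\[
\ov(p_j,\{p_0,\dots,p_{j-1}\})\le1-s.
\]
\end{enumerate}
Taking the last point in (b1) ensures that the rest of the block cannot return to the earlier blocks. The rather high cost of $p_0$ is then shared among many points.

\begin{lemma}\label{lem:group}
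Let $p$ be at distance $O(1)$ from the start of the path. For large $n$, its group $P$ exists, has at most $K^3$ points, and lies within distance $K^4$ of $p$. Moreover,
\[
\mu(U(P))\ge1+Mb(s-s^2),
\]
and, given $p$, the group costs at most $M\bigl(b(s+2s^2)-1\bigr)(\log K)/K$.
\end{lemma}
\begin{proof}
We have $|P|\le1+M(b+1)\le K^3$. By (o1), points sufficiently late on the path have arbitrarily small overlap with all points chosen so far. So the points in (b1) and (b2) exist. By (o2) and minimality,
\begin{equation}\label{eq:step}
\ov(p_j,\{p_0,\dots,p_{j-1}\})\ge1-s-o(1).
\end{equation}
Thus every new point has overlap at least $\delta$ with the earlier ones. By (o1), it is within distance $\log(K^3/\delta)\le K$ of one of them. This gives the radius.

The points $p_1,\dots,p_b$ come after $p_0$, so each has overlap less than $\delta$ with the set $P$ preceding the block. By (b2), each of them increases the measure of the union by at least $s-\delta$. This gives the bound on $\mu(U(P))$.

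By Lemma~\ref{lem:cheap}, the point $p_0$ costs at most $A(\log K)/K$. For $j\ge1$, consider the smallest box which contains the interpretations of $p_0,\dots,p_{j-1}$. Suppose that the interpretation $x$ of $p_j$ has $\ell_1$-distance $an/K$ from this box. Then on a fraction $a/k$ of the cuts, $x$ disagrees with all of these interpretations. By (o3) and \eqref{eq:step}, $e^{-a}\ge1-s-o(1)$. As $s\le1/10$, this implies $a\le s':=s+s^2$ for large $n$.

Consequently, the side lengths of the box always sum to at most $bs'n/K$, and the box contains at most $e^{bs'n/K}$ lattice points. We describe $x$ by the nearest of these and by the difference. By Lemma~\ref{lem:ball}, the point $p_j$ costs at most $(bs'+s'\log K+3)/K$. For $\log K\ge b(bs'+3)$, the whole block therefore costs at most
\[
(A+1+bs')\frac{\log K}K\le\bigl(b(s+2s^2)-1\bigr)\frac{\log K}K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
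Take the skeleton with unit $u=K^5$, and grow a separate group from each of its $2^J$ points.

The first point costs at most $\log(N+1)\le2^J/10$. By Lemma~\ref{lem:ball}, a jump of level $j$ costs at most $\log(8eK^44^{j-1})$. So the skeleton costs at most $2^J(\frac1{10}+\log(32eK^4))\le2^J\cdot5\log K$. Since $M/K\ge5$, Lemma~\ref{lem:group} bounds the total cost by
\begin{equation}\label{eq:cost}
(1+2s)\,2^JMbs\,\frac{\log K}{K}.
\end{equation}

Two groups grown from a pair of level $j$ are at distance at least $K^54^{j-1}$. By \eqref{eq:pair}, the pairwise intersections of the sets $U(P)$ have total measure at most
\[
K^6\sum_{j\ge1}2^{J+j-2}\exp(-K^54^{j-1})\le2^J .
\]
So their union has measure at least $(1-s)2^JMbs$. The total number $L$ of points is at most $20k^3\log(4k)$, and hence $L2^{-k}\le s$, because $k\ge K$ is large. By Lemma~\ref{lem:first}, a given outcome consists of solutions with probability at most
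\[
\exp\Bigl(-(1-s)^2(1+10s)\,2^JMbs\,\frac{\log K}{K}\,n+O(1)\Bigr).
\]
We have $(1-s)^2(1+10s)\ge1+6s$. Comparing with \eqref{eq:cost}, we see that a path of solutions exists with probability $e^{-\Omega(n)}$. This contradicts Lemma~\ref{lem:path}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sat}}\label{sec:sat}

We use the second moment method with weights that cancel first-order correlations, an idea of Achlioptas and Peres \cite{AP}.

Fix $q$ with $2e^{2A}q^{-1/3}<1$. For $v\ge q$, choose a $q$-element set $V_0\subseteq V$ which contains $0$ and $1$ and has gaps at least $1/(2q)$. In this section, $B$ denotes constants which depend only on $q$.

Fix the signs and the constants of the literals of a clause, and regard the values of their variables as a vector in $V_0^k$. Let $u_j$ be the indicator that the $j$th literal is false, and let $\beta_j$ be its mean over $V_0$. Every literal is false for exactly one of the values $0$ and $1$, so $1/q\le\beta_j\le1-1/q$. Put $\chi_j:=u_j/\beta_j-1$ and $\beta:=\prod_j\beta_j$. The indicator of violation is $u:=\beta\prod_j(1+\chi_j)$. Define
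\[
R:=\beta\Bigl(1+\sum_j\chi_j-\kappa\chi_1\chi_2\Bigr),\qquad w:=1-u+R,
\]
where the number $\kappa$ is chosen so that $R=0$ when all literals are false. In that case all $\chi_j$ lie in $[1/q,q]$, so $|\kappa|\le Bk$, and $|R|\le Bk\beta$ everywhere. The weight $w$ vanishes if the clause is violated, and $w-1$ is a linear combination of products of at least two distinct $\chi_j$. For a random clause, $\Exp\beta_j=1/2$, and hence $\Exp\beta^2\le2^{-k}(1-1/q)^k$.

For a distribution $\nu$ on $V_0^2$, let $f(\nu):=\Exp w(z)w(z')$, where the clause is random and the pairs $(z_j,z_j')$ are independent with law $\nu$. Let $\nu_0$ be the uniform distribution, and suppose that $\nu$ has uniform marginals. Then $f(\nu)-1=\Exp(R-u)(z)(R-u)(z')$, so that
\[
2^k|f(\nu)-1|\le\bigl(1-\Exp|z_1-z_1'|\bigr)^k+Bk^2(1-1/q)^k .
\]
For large $k$, the right hand side is at most $2$. If $\nu$ gives the diagonal mass at most $1/2$, it is at most $\eta:=Bk^2(1-\frac1{4q})^k$. In the latter case, we claim that
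\begin{equation}\label{eq:quad}
2^k|f(\nu)-1|\le k^4q^4\eta\,\|\nu-\nu_0\|_\infty^2 .
\end{equation}
This is clear if $\|\nu-\nu_0\|_\infty\ge q^{-2}$ or $\nu=\nu_0$. Otherwise, consider $\nu_0+t(\nu-\nu_0)/\|\nu-\nu_0\|_\infty$ for $|t|\le q^{-2}$. These are distributions with uniform marginals and diagonal mass at most $2/q\le1/2$. On this segment, $2^k(f-1)$ is a polynomial in $t$ of degree at most $k$, bounded by $\eta$. It has a double zero at $0$, by the form of $w-1$. The Markov brothers' inequality says that a polynomial of degree at most $k$ which is bounded by $1$ on $[-1,1]$ has its derivative bounded by $k^2$ there. Applying it twice gives \eqref{eq:quad}.

Fix multiplicities $n/q+O(1)$ for the values in $V_0$. Let $Z$ be the average of $\prod_{C\in F}w$ over all $x\in V_0^n$ with these multiplicities. Then $\Exp Z=(1+O(1/n))^m$ is bounded away from $0$. Also, $\Exp Z^2=\Exp f(\nu)^m$, where $\nu$ is the empirical joint distribution of two independent such interpretations. This $\nu$ is within $O(1/n)$ of a distribution with uniform marginals, and passing to the latter changes $f^m$ by a bounded factor.

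The diagonal has mass above $1/3$ with probability at most $n^{O(1)}2^nq^{-n/3}$, and always $f(\nu)^m=O(e^{2An})$. So this event contributes $o(1)$. Otherwise, for $k$ so large that $Ak^4q^4\eta\le1$, inequality \eqref{eq:quad} gives $f(\nu)^m=O(\exp(n\|\nu-\nu_0\|_\infty^2))$. The entries of $n\nu$ are hypergeometric with mean $n/q^2+O(1)$. By Hoeffding's inequality, each deviates from its mean by more than $tn$ with probability at most $2e^{-2nt^2}$. It follows that $\Exp Z^2=O(1)$. The formula is satisfiable whenever $Z\ne0$, and $\Prb[Z\ne0]\ge(\Exp Z)^2/\Exp Z^2$. This proves the first assertion.

For $v\ge q$, Theorem~\ref{thm:hard}(a) now gives $c_k^+(v)/\cst_k(v)\ge A/8$. For $v<q$, restrict the variables to $\{0,1\}$. This yields a classical random formula, so $c_k^+(v)\ge2^k\log2-O(k)$ as $k\to\infty$, by \cite{AP}. On the other hand, $2^{-k}\cst_k(v)\to0$ for these $v$, by Theorem~\ref{thm:hard}(b). As $A$ was arbitrary, the second assertion follows. \qed

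\section{Conclusion and Outlook}

For large $k$, additional truth values help stable algorithms almost in proportion to their number, until there are about $k$ of them. From then on, the threshold stays of order $2^k$. For no value of $v$ does it catch up with $c_k^+(v)$.

When $v$ is at least of order $k$, our bounds differ by a constant factor, and we do not expect either of them to be tight.

\begin{conjecture*}
There is a continuous function $\phi$ on $[0,\infty)$ such that $2^{-k}\cst_k(v)\to\phi(K)$ whenever $k\to\infty$ and $k/(v-1)\to K$.
\end{conjecture*}

By our theorems, such a function would satisfy $1\le\phi(0)\le8$, and $\phi(K)\sim(\log K)/K$ as $K\to\infty$.

Our results do not cover the case $k=3$ of the experiments, and Theorem~\ref{thm:hard} says nothing about algorithms which are not stable.

\begin{question*}
For $V=[0,1]$, is there a polynomial-time algorithm which a.a.s.\ succeeds at ratios $c_k$ with $2^{-k}c_k\to\infty$?
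\end{question*}

\end{document}
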